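# STOCHASTIC APPROXIMATION OF MINIMA WITH SEMIALGEBRAIC SINGULARITIES AT ALMOST THE SPEED OF THE SMOOTH CASE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $\delta_n$ be the error with which the point $\theta$ of minimum of a function $f$ of $k$ variables is located after $n$ noisy observations of its values. Fabian (1967) obtained $E\delta_n^2=O(n^{-s/(s+1)})$ for functions with $s+1$ derivatives. It is shown here that this exponent does not require differentiability: the Taylor polynomial of $f$ may be replaced by any continuous semialgebraic function.

Suppose that the minimum is well separated, that $f$ grows at least quadratically near it, and that $f$ differs from such a function by $O(\|x-\theta\|^{s+1})$, $s>1$. Then one procedure, which is told nothing about $f$ or $s$, gives $E\delta_n^2=O(n^{-s/(s+1)+\epsilon})$ for every $\epsilon>0$, and the same speed with probability one (Theorem 5.1). The errors need only have conditional mean zero and bounded variance. The function need not be convex or Lipschitz, and $\theta$ may lie on the boundary of a semialgebraic experimental region. The approximation condition holds for every function built from finitely many $C^{s+1}$ functions by composition, maxima, minima, norms or eigenvalues of symmetric matrices.

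For convex functions on a compact convex region a much simpler procedure suffices. It also gives $E\delta_n^2=O(n^{-1+\epsilon})$ for every continuous subanalytic convex function with a unique minimum (Theorem 5.3). The exponent $s/(s+1)$ cannot be improved (Theorem 5.5). These speeds hold for each fixed $f$; they cannot hold uniformly even over maxima of two quadratics (Remark 5.6).

**2. Introduction.** The procedure of Kiefer and Wolfowitz (1952) is slower than the Robbins-Monro procedure, for which $E\delta_n^2=O(n^{-1})$. Fabian (1967) removed most of the difference by combining differences of $f$ so that the terms of its Taylor expansion cancel. With designs of increasing size he later reached $o(n^{-1}\log^3n)$ for a class of very smooth functions (Fabian (1969)). His exponent is optimal in the minimax sense (Chen (1988), Polyak and Tsybakov (1990)). Later work gave two-stage procedures (Belitser, Ghosal and van Zanten (2012)) and determined the dependence on $k$ (Bach and Perchet (2016), Akhavan et al. (2024), Zhang et al. (2026)). All these results rest on approximating $f$ by polynomials near $\theta$.

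A function with corners, however, often has its minimum on a corner, and then much less is known. For convex Lipschitz $f$, the method of Agarwal et al. (2013) makes the excess of $f$ over its minimum of order $n^{-1/2}$, apart from logarithms. Under quadratic growth this gives the same order for $\delta_n^2$. Without convexity, the bounds of Bubeck et al. (2011) give, for Lipschitz functions of quadratic growth, the order $n^{-2/(k+4)}$. Davis, Drusvyatskiy and Jiang (2024) obtain the Robbins-Monro speed in non-smooth problems, but they use first-order information and assume a smooth active manifold. We know of no earlier result giving Fabian's exponent, from values alone, even for an arbitrary maximum of finitely many smooth strongly convex functions.

Two ideas are used here. The first is to apply Fabian's elimination to the minimum values
$$m_j(t)=\min_x\{f(x)+tx^{(j)}\},\qquad t\geq0,$$
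instead of to $f$. The derivative of $m_j$ at zero is $\theta^{(j)}$ (Danskin (1966)). As in Fabian's Lemma 3.1, only expansions along the individual coordinates are needed. However complicated a semialgebraic singularity of $f$ may be, its only effect on the one-dimensional function $m_j$ is to introduce fractional powers, and these can be eliminated too. Fractional power series have been extrapolated to a singular endpoint in deterministic equation solving by Morgan, Sommese and Wampler (1992).

The second idea serves to estimate $m_j$ without convexity. Randomly drawn semialgebraic functions are compared with $f$ on shrinking neighborhoods of $\theta$. The volume of the set of good candidates shrinks so regularly that few draws are needed at each step. Such volumes also play a part in the Bayesian theory of singular models (Watanabe (2009)).

Throughout the paper $S$ is a known closed subset of $R^k$, possibly $R^k$ itself, $f$ is a Borel function on $S$, and $\theta\in S$. We write $C(h)=\{x\in S;\ \|x-\theta\|\leq h\}$ and $\|\varphi\|_B=\sup_B|\varphi|$. Coordinates are denoted by superscripts and Lebesgue measure by $|\cdot|$.

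A procedure chooses points $x_n\in S$, using the earlier observations and fresh independent random numbers. It observes $f(x_n)+Z_n$ and then names an approximation $X_n\in R^k$. Conditionally on the whole past, including $x_n$, we assume
$$E(Z_n\mid\text{past})=0,\qquad E(Z_n^2\mid\text{past})\leq\sigma^2,\tag{2.1}$$
where $\sigma$ is finite and need not be known.

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A function is semialgebraic if its graph is. For $1<p<r$, we say that $f$ satisfies **condition $A(p,r)$** if

(i) $S$ is semialgebraic and $\inf\{f(x);\ x\in S-C(h)\}>f(\theta)$ for every $h>0$;

(ii) there are positive $\bar h,K_0,K_1$ and a continuous semialgebraic function $g$ on $R^k$ such that, on $C(\bar h)$,
$$f(x)-f(\theta)\geq K_0\|x-\theta\|^p,\qquad |f(x)-g(x)|\leq K_1\|x-\theta\|^r.\tag{2.2}$$

The classical situation is $p=2$, $r=s+1$, with $g$ a polynomial.

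We use the following standard facts (Bochnak, Coste and Roy (1998), Chapters 2, 8 and 9).

(S1) Sets and functions defined from semialgebraic ones by first-order formulas, in particular by infima and suprema, are semialgebraic. In a semialgebraic family of subsets of the line, the number of components is bounded.

(S2) A semialgebraic function $\psi$ on an open set satisfies an identity $P(y,\psi(y))=0$ with a non-zero polynomial $P$. It is continuous off the zero set of some non-zero polynomial.

(S3) A continuous semialgebraic function is Hölder continuous on compact sets.

(S4) A continuous semialgebraic function on $[0,1]$ is, near zero, a convergent power series in $t^{1/q}$ for some positive integer $q$.

(S5) Let $A$ and $\Gamma\subset A\times R^d$ be semialgebraic. Then $A$ is a finite union of sets $A'$, each a point or semialgebraically homeomorphic to an open cube, with the following property. The part of $\Gamma$ over $A'$ is homeomorphic to the product of $A'$ and one of its sections, by a map preserving the projection onto $A'$.

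Facts (S1) and (S4) also hold for globally subanalytic sets, which include the compact subanalytic ones. A continuous function with compact subanalytic graph and a unique point of minimum satisfies the first inequality in (2.2) for some $p$, by the inequality of Łojasiewicz. See Bierstone and Milman (1988) and van den Dries and Miller (1996).

Our procedures work in stages $l=1,2,\cdots$. At stage $l$ we put
$$\eta=2^{-l},\qquad N=\lceil e^{\sqrt l}\,\rceil,\qquad \mathcal T=\{2^{-i}/N;\ i=0,1,\cdots,2l\}.\tag{2.3}$$
Thus $N$ grows faster than every power of $l$ and more slowly than every positive power of $1/\eta$. An event depending on $l$ has *overwhelming probability* if its complement has probability $O(\eta^b)$ for every $b$.

To *evaluate* $f$ at $x$ means to take the median of $l^2$ averages, each of $l4^l$ new observations at $x$ (a device of Nemirovsky and Yudin (1983)). If $l\geq4\sigma^2$, each average misses $f(x)$ by more than $\eta$ with conditional probability at most $\frac14$. By the Azuma-Hoeffding inequality the median does so with probability at most $e^{-l^2/8}$. Hence, if a stage contains $e^{O(\sqrt l)}$ evaluations,
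$$\text{with overwhelming probability all of them have error at most }\eta.\tag{2.4}$$

**3. The choice of the approximating value.** Let $\kappa>1$ and let $q$ be a positive integer. Polynomials $P_1,\cdots,P_k$ in one variable will be called *$(\kappa,q)$-admissible* if their degrees are less than $q\kappa$ and the coefficient of the $q$th power in $P_j$ is $\theta^{(j)}$.

LEMMA 3.1. *Let $\varphi$ be continuous on a compact set $B$, with a subanalytic (for instance semialgebraic) graph and with $\theta$ as its only point of minimum. Put $m_j(t)=\min_B\{\varphi(x)+tx^{(j)}\}$. Then to every $\kappa>1$ there are an integer $q$, $(\kappa,q)$-admissible polynomials $P_j$ and positive $K,t_0$ such that*
$$|m_j(t)-P_j(t^{1/q})|\leq Kt^\kappa\qquad(0\leq t\leq t_0,\ j=1,\cdots,k).\tag{3.1.1}$$

PROOF. Let $m_j(t)$ be attained at $x_t$. By compactness and uniqueness, $x_t\to\theta$ as $t\to0$. Since
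$$\varphi(\theta)+tx_t^{(j)}\leq m_j(t)\leq\varphi(\theta)+t\theta^{(j)},$$
we have $m_j(t)=\varphi(\theta)+t\theta^{(j)}+o(t)$. The function $m_j$ is Lipschitz, so by (S1) and (S4) it is a convergent series in $t^{1/q}$ near zero. One $q$ serves for all $j$. The coefficient of $t$ must be $\theta^{(j)}$, and it remains to truncate the series.

The next lemma shows that the expansion survives a perturbation of the function.

LEMMA 3.2. *Let $f$ satisfy $A(p,r)$, and let $p<\rho\leq r$, $\kappa=\rho/(p-1)$, $L>0$. Then there are an integer $q$, $(\kappa,q)$-admissible polynomials $P_j$ and positive $h',K$ with the following property. If $0<h\leq h'$, $C(h)\subset B\subset C(h')$, $\eta\geq0$ and*
$$|F(x)-f(x)|\leq L(\eta+\|x-\theta\|^\rho)\qquad(x\in B),\tag{3.2.1}$$
*then, for $0\leq t\leq h^{p-1}/K$ and every $j$,*
$$\big|\inf_B\{F(x)+tx^{(j)}\}-P_j(t^{1/q})\big|\leq K(\eta+t^\kappa).\tag{3.2.2}$$

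PROOF. Choose $h'\leq\min\{1,\bar h\}$ so small that
$$(L+K_1)\|x-\theta\|^\rho\leq\tfrac12K_0\|x-\theta\|^p\qquad\text{on }C(h').$$
By (2.2), $g(\theta)=f(\theta)$ and
$$g(x)\geq f(\theta)+\tfrac12K_0\|x-\theta\|^p\ \text{ on }C(h'),\qquad F(x)\geq f(\theta)+\tfrac12K_0\|x-\theta\|^p-L\eta\ \text{ on }B.$$
Lemma 3.1 therefore applies to $g$ on $C(h')$. Let $m_j,q,P_j,t_0$ be as given there, and take $K\geq\max\{2/K_0,1/t_0\}$.

Put $w=(2t/K_0)^{1/(p-1)}$, so that $w\leq h$. Outside $C(w)$ we have $\frac12K_0\|x-\theta\|^p\geq t\|x-\theta\|$. Hence $m_j(t)$ is attained in $C(w)$. For $x\in B-C(w)$, similarly,
$$F(x)+tx^{(j)}\geq f(\theta)+t\theta^{(j)}-L\eta\geq F(\theta)+t\theta^{(j)}-2L\eta.$$
So the infimum in (3.2.2) is within $2L\eta$ of the infimum over $C(w)$. On $C(w)$, $|F-g|\leq L\eta+(L+K_1)w^\rho$. The infimum thus differs from $m_j(t)$ by at most $3L\eta+(L+K_1)(2t/K_0)^\kappa$. Now use (3.1.1) and enlarge $K$.

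We now describe how stage $l$ turns estimates $M_j(t)$, $t\in\mathcal T$, of the minimum values into a vector $T_l$. For a positive integer $Q$, let $v_0,\cdots,v_{Q^2}$ solve the Vandermonde system
$$\sum_{i=0}^{Q^2}v_i2^{-i\nu/Q}=\begin{cases}1,&\nu=Q,\\0,&\nu\neq Q,\end{cases}\qquad\nu=0,1,\cdots,Q^2.$$
At stage $l$ use the largest factorial $Q$ for which $Q^2+\sum|v_i|\leq l$, or $Q=1$ if there is none. Then $Q\to\infty$ as $l\to\infty$. For $t=2^{-l}/N,\ 2^{-l+1}/N,\cdots,1/N$ put
$$Y_j(t)=t^{-1}\sum_iv_iM_j(2^{-i}t),\qquad I_j(t)=[Y_j(t)-l^2\eta/t,\ Y_j(t)+l^2\eta/t].$$
Intersect these intervals in the order of increasing $t$ for as long as the intersection is non-empty. Let $T_l^{(j)}$ be the midpoint of the last non-empty intersection, truncated to $[-l,l]$.

The weights are a version of Fabian's for fractional powers. The intersection rule is that of Goldenshluger and Nemirovski (1997), a form of the method of Lepskii (1990).

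LEMMA 3.3. *To $\kappa>1$, $q$, $K$ and a bound on $\|\theta\|$ there is an $l_0$ with the following property. If $l\geq l_0$ and, for some $(\kappa,q)$-admissible polynomials,*
$$|M_j(t)-P_j(t^{1/q})|\leq K(\eta+t^\kappa)\qquad(t\in\mathcal T,\ j=1,\cdots,k),\tag{3.3.1}$$
*then*
$$\|T_l-\theta\|^2\leq16kl^4\eta^{2(1-1/\kappa)}.\tag{3.3.2}$$

PROOF. For large $l$, $q$ divides $Q$ and $Q\geq\kappa$. Then $P_j(t^{1/q})$ is a polynomial in $t^{1/Q}$ of degree at most $Q^2$, and the weights eliminate every term except $\theta^{(j)}t$. Consequently
$$|Y_j(t)-\theta^{(j)}|\leq Kl(\eta+t^\kappa)/t.$$
If $l\geq2K$, it follows that $\theta^{(j)}\in I_j(t)$ whenever $t\leq\eta^{1/\kappa}$.

For large $l$ we have $\eta/N\leq\eta^{1/\kappa}\leq1/N$. The largest such $t$ in use, say $t_*$, then exceeds $\frac12\eta^{1/\kappa}$. The last non-empty intersection is contained in $I_j(t_*)$, which contains $\theta^{(j)}$ and has length at most $4l^2\eta^{1-1/\kappa}$. Truncation does not increase the error once $l\geq\|\theta\|$.

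EXAMPLE 3.4. Let $k=1$ and $f(x)=(x-\theta)^2+\max\{x-\theta,0\}$. The difference $f(x+c)-f(x-c)$ vanishes at $x=\theta-c/(1+4c)$. Each of Fabian's combinations of differences gives the value $\frac12$ for the derivative at $\theta$, however small its step. On the other hand $m_1(t)=\theta t-t^2/4$ for $t\geq0$, and three values of $m_1$ determine $\theta$ without bias. Fractional powers occur for $f(x)=(x-\theta)^2+|x-\theta|^{5/2}$, where $m_1(t)=\theta t-t^2/4+(t/2)^{5/2}+\cdots$.

REMARK 3.5. Let $f=\Phi_d\circ\cdots\circ\Phi_1$, where each $\Phi_i$ is a map between Euclidean spaces which is either of class $C^{s+1}$, or semialgebraic and locally Lipschitz. The second kind includes maxima, minima, order statistics, the Euclidean norm and ordered eigenvalues of symmetric matrices.

Replace each smooth $\Phi_i$ by its Taylor polynomial of degree $s$ at the image of $\theta$ under the preceding maps. The result $g$ is continuous and semialgebraic. By induction, each intermediate value is within $O(\|x-\theta\|)$ of its value at $\theta$, and the replacement changes it by $O(\|x-\theta\|^{s+1})$. So the second inequality in (2.2) holds with $r=s+1$. Nothing is required of the way in which the pieces meet.

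If the smooth maps are $C^\infty$, the semialgebraic ones need only be continuous. By (S3) the same induction then gives the inequality for every $r$. If the smooth maps are analytic, $f$ is also subanalytic. At a strict minimum the first inequality in (2.2) then holds automatically for some $p$.

**4. Preparatory results.** It remains to obtain estimates satisfying (3.3.1). For a convex function a nested form of the familiar trisection search is enough.

LEMMA 4.1. *Let $S$ be compact and convex, and let $\varphi$ be continuous and convex on $S$, with $\max\varphi-\min\varphi\leq M$. There is a rule, depending only on $S$ and $l$, which asks for at most $(4l)^k$ values of $\varphi$. If each is given with error at most $\eta$, the rule returns $\min\varphi$ with error at most $3^k(1+M)\eta$.*

PROOF. Consider first a convex function on an interval, with values given with error at most $e$. Ask for the values at the two points of trisection. Discard the outer third next to the point with the larger reported value, breaking ties arbitrarily. Do this $2l$ times and return the least value reported.

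Suppose $x$ is discarded, $y'$ is the trisection point next to it and $y$ is the other one. Then $\varphi(y')-\varphi(y)\geq-2e$ and $|x-y'|\leq|y'-y|$. Convexity gives $\varphi(x)\geq\varphi(y')-2e$.

Shrink the original interval towards a point of minimum in the ratio $\eta$. On the resulting interval $\varphi\leq\min\varphi+M\eta$. Since $(\frac23)^{2l}<\eta$, one of its points is discarded. The returned value therefore lies between $\min\varphi-e$ and $\min\varphi+M\eta+3e$. An interval consisting of one point needs only one value.

In $k$ dimensions, the minimum over a section $x^{(1)}=\text{const}$ is a convex function of $x^{(1)}$ with oscillation at most $M$. Apply the above rule to it, obtaining its values recursively. The errors satisfy $e_0=\eta$, $e_{i+1}\leq3e_i+M\eta$, which gives the result.

The general case needs three further lemmas. The first adapts the minimum distance selection of Yatracos (1985) to the supremum norm.

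LEMMA 4.2. *Let a finite list of continuous functions on a compact set $B\subset S$ be given. For each pair of them, equal members included, choose a point of $B$ at which their absolute difference is greatest. Suppose $|y(x)-f(x)|\leq\eta$ at all chosen points, and let $u^*$ be a member of the list minimizing $\max|u^*(x)-y(x)|$ over these points. Then, for every member $u$,*
$$\|u^*-f\|_B\leq3\|u-f\|_B+2\eta.\tag{4.2.1}$$

PROOF. If $x$ is the point chosen for the pair $u,u^*$, then
$$\|u^*-u\|_B\leq|u^*(x)-y(x)|+|y(x)-u(x)|\leq2(\|u-f\|_B+\eta).$$
The triangle inequality completes the proof.

LEMMA 4.3. *There are continuous semialgebraic functions $G_\nu$ on $[0,1]^{d_\nu}\times R^k$, $\nu=1,2,\cdots$, such that every continuous semialgebraic function on $R^k$ coincides, on any given bounded set, with $G_\nu(a,\cdot)$ for some $\nu$ and $a$.*

PROOF. Fix a positive integer $b$ and the form of a Boolean combination of polynomial inequalities, leaving the coefficients free. There are countably many such choices. By (S1), the coefficient vectors for which the combination describes the graph of a continuous function on $[-b,b]^k$ form a semialgebraic set $A$. Let $\Gamma$ be the set whose sections over $A$ are these graphs.

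Each set $A'$ in (S5) is a countable union of continuous semialgebraic images of closed cubes. Over each such image $\Gamma$ is compact, because its sections are. A function with compact graph is continuous. We thus obtain countably many continuous semialgebraic functions on sets $[0,1]^d\times[-b,b]^k$. Extend them in $x$ by composition with the projection of $R^k$ onto $[-b,b]^k$.

The precise form of the volume of a semialgebraic family is known (Comte, Lion and Rolin (2000)). The estimate needed here has a short direct proof.

LEMMA 4.4. *Let $V(h,\epsilon)\subset[0,1]^d$, $0<h,\epsilon<1$, be the sections of a semialgebraic set, all of positive measure. Let $\rho>0$ be irrational. Then there is a number $\gamma$ such that, to every $\mu>0$, there is a $K$ with*
$$K^{-1}h^\gamma\leq|V(h,\mu h^\rho)|\leq Kh^\gamma\log^d(1/h)\tag{4.4.1}$$
*for all sufficiently small $h$.*

PROOF. For a semialgebraic function $\varphi(y,a)$ with values in $[0,1]$ and last variable $a\in[0,1]$, put
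$$W\varphi(y)=\sup_{0<\lambda\leq1}\lambda\,|\{a;\ \varphi(y,a)\geq\lambda\}|.$$
The set in braces is a union of a bounded number of points and intervals. So by (S1) its length is semialgebraic in $(y,\lambda)$, and $W\varphi$ is semialgebraic. Integrating the length over $\lambda$ gives, for $0<\zeta\leq1/e$,
$$W\varphi(y)\leq\int_0^1\varphi(y,a)\,da\leq\zeta+W\varphi(y)\log(1/\zeta).$$
Apply $W$ successively in the $d$ variables, starting with the indicator of $V$. This yields a semialgebraic function $\psi(h,\epsilon)$ with
$$\psi\leq|V|\leq(\psi+d\zeta)\log^d(1/\zeta).$$
Since $|V|>0$ and $\zeta$ is arbitrary, $\psi>0$. The choice $\zeta=\psi/e$ gives
$$\psi\leq|V|\leq(d+1)\psi\log^d(e/\psi).\tag{4.4.2}$$

Fix $M>1$ and consider the connected set
$$U=\{(h,\mu h^\rho);\ 0<h\leq h^*,\ M^{-1}\leq\mu\leq M\}.$$
Because $\rho$ is irrational, distinct monomials in $h,\epsilon$ have distinct orders of magnitude on $U$ as $h\to0$. For small $h^*$, a given non-zero polynomial is therefore bounded on $U$, in absolute value, above and below by positive multiples of one power of $h$. In particular, by (S2), $\psi$ is continuous on $U$ if $h^*$ is small.

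Also by (S2), there is a finite identity $\sum_iR_i(h,\epsilon)\psi^i=0$, in which we retain only the non-zero polynomials $R_i$. On $U$ none of its terms vanishes. At each point, the ratio of the two largest absolute values of terms is at most the number of terms. Solving for $\psi$, we find that $U$ is covered by finitely many relatively closed sets
$$\{K^{-1}h^\gamma\leq\psi\leq Kh^\gamma\}$$
with distinct exponents $\gamma$. After decreasing $h^*$ these sets are disjoint, so one of them is all of $U$. Its exponent is determined on the curve $\mu=1$ and hence does not depend on $M$. Now (4.4.1) follows from (4.4.2).

We can now describe how stage $l$ reconstructs $f$ near its minimum when $S$ is semialgebraic. Put $h_i=2^{-i}/l$.

Divide $[-l,l]^k$ into closed cubes of side $1/N$ and take a point of $S$ in each cube that meets $S$. Evaluate $f$ at these points and let $z_0$ be the one with the least result. (If there are none, let $z_0$ be a fixed point of $S$.) Put $B_{-1}=S$ and $F_{-1}=0$, and begin with an empty list of functions. For $i=0,1,\cdots,l$ perform the following round.

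(a) Put $B_i=\{x\in B_{i-1};\ \|x-z_i\|\leq h_i\}$.

(b) For each $\nu\leq l$ and each $\tau\in\{\infty,1,\frac12,\cdots,2^{-l}\}$ consider the set
$$\{a\in[0,1]^{d_\nu};\ \|G_\nu(a,\cdot)-F_{i-1}\|_{B_i}\leq\tau\}.$$
If it has positive measure, draw $N$ independent uniform points $a$ from it and add the functions $G_\nu(a,\cdot)$ to the list. Nothing is removed from the list during the stage.

(c) Evaluate $f$ at the points required by Lemma 4.2 for the whole list and the set $B_i$. Let $F_i$ be the selected function and $z_{i+1}$ a point of minimum of $F_i$ on $B_i$.

Finally put $B_{l+1}=\emptyset$ and define $F=F_i$ on $B_i-B_{i+1}$, $0\leq i\leq l$. Ties are broken by taking the first member of a list or the lexicographically first point of a compact set, so that all choices are measurable. The list has $O(l^3N)$ members. The number of evaluations therefore has a deterministic bound $e^{O(\sqrt l)}$.

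LEMMA 4.5. *Let $f$ satisfy $A(p,r)$ and let $\rho$ be irrational, $p<\rho<r$. Then with overwhelming probability $C(1/(2l))\subset B_0\subset C(2/l)$ and*
$$|F(x)-f(x)|\leq8\cdot4^\rho(\eta+\|x-\theta\|^\rho)\qquad(x\in B_0).\tag{4.5.1}$$

PROOF. Throughout, $l$ is sufficiently large. By Lemma 4.3 there are $\nu$ and $a_0$, independent of $l$, such that $g=G_\nu(a_0,\cdot)$ on $C(1)$. Put
$$V(h,\epsilon)=\{a\in[0,1]^{d_\nu};\ \|G_\nu(a,\cdot)-g\|_{C(h)}\leq\epsilon\}.$$
This family is semialgebraic by (S1). Each section contains a neighborhood of $a_0$ in the cube, so Lemma 4.4 applies.

Put $\epsilon_i=h_i^\rho$ and let $I$ be the last index with $\epsilon_I\geq\eta$. Then $0\leq I<l$ and $\epsilon_I<2^\rho\eta$. Since $h_i\leq1/l$ and $p<\rho<r$, we have, simultaneously for all $i$,
$$\|f-g\|_{C(2h_i)}\leq\epsilon_i,\qquad(16\epsilon_i/K_0)^{1/p}\leq h_i/4,\qquad29\epsilon_i<1.\tag{4.5.2}$$
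Call round $i$ *successful* if it draws, for our $\nu$, a point of $V(2h_i,\epsilon_i)$. We show by induction that, as long as all evaluations have had error at most $\eta$ and all earlier rounds have been successful,
$$C(h_i/2)\subset B_i\subset C(2h_i)\qquad(i\leq I+1),\tag{4.5.3}$$
and that each round $i\leq I$ is then very likely to succeed.

One of the initial points is within $\sqrt k/N$ of $\theta$. By (2.2) and (S3), $f(z_0)-f(\theta)\leq KN^{-\alpha}+2\eta$ with fixed positive $K,\alpha$. Part (i) of $A(p,r)$ places $z_0$ in $C(\bar h)$, and (2.2) then gives $\|z_0-\theta\|\leq h_0/2$. This is (4.5.3) for $i=0$. By (4.4.1), each draw with $\tau=\infty$ falls in $V(2h_0,\epsilon_0)$ with probability at least a fixed negative power of $l$.

Suppose now that $i\leq I$, that (4.5.3) holds for $i$, and that round $i$ is successful. By (4.5.2) the list contains a function within $2\epsilon_i$ of $f$ on $B_i$. Lemma 4.2 gives
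$$\|F_i-f\|_{B_i}\leq8\epsilon_i,\qquad\|F_i-g\|_{B_i}\leq9\epsilon_i.\tag{4.5.4}$$
Since $\theta\in B_i$, it follows that $f(z_{i+1})-f(\theta)\leq16\epsilon_i$. By (2.2) and (4.5.2), $\|z_{i+1}-\theta\|\leq h_{i+1}/2$. This proves (4.5.3) for $i+1$.

One of the tolerances in (b) satisfies $10\epsilon_i\leq\tau<20\epsilon_i$. Let $A$ be the set sampled in round $i+1$ for this $\tau$ and our $\nu$. By (4.5.3) for $i+1$ and (4.5.4),
$$V(2h_{i+1},\epsilon_{i+1})\subset A\subset V(h_{i+1}/2,\,29\epsilon_i).$$
Apply (4.4.1) to the left side with $\mu=2^{-\rho}$ and to the right side with $\mu=29\cdot4^\rho$. The exponent $\gamma$ is the same in both cases, and $\log(4/h_i)=O(l)$. The ratio of the two measures is therefore at least $l^{-b}$, with $b$ independent of $i$ and $l$.

Enlarge $b$ so that it also covers round $0$. Given the past, each round considered then fails with probability at most $\exp(-Nl^{-b})$. Together with (2.4) this shows that, with overwhelming probability, all evaluations have error at most $\eta$ and the rounds $0,\cdots,I$ are all successful.

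On this event let $x\in B_i-B_{i+1}$. If $i\leq I$, then $\|x-\theta\|>h_i/4$ by (4.5.3), and (4.5.1) follows from (4.5.4). If $i>I$, the list still contains a function within $2\epsilon_I$ of $f$ on $B_I\supset B_i$. Lemma 4.2 then gives $\|F_i-f\|_{B_i}\leq8\epsilon_I\leq8\cdot2^\rho\eta$. This completes the proof.

**5. Three theorems.** In both procedures below the stages are performed one after another. Each is extended to a predetermined length by observations which are not used. The approximation $X_n$ is the vector $T_l$ of the last stage completed within the first $n$ observations, and is zero before that.

THEOREM 5.1. *Let $S$ be closed and semialgebraic. At stage $l$ construct $F$ as in Section 4, put*
$$M_j(t)=\inf_{B_0}\{F(x)+tx^{(j)}\},$$
*and form $T_l$ as in Section 3. This procedure depends on $S$ only. If $f$ satisfies $A(p,r)$ and the errors satisfy (2.1), then for every*
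$$\beta<1-(p-1)/r\tag{5.1.1}$$
*one has*
$$E\|X_n-\theta\|^2=O(n^{-\beta}),\qquad n^\beta\|X_n-\theta\|^2\to0\ \text{ with probability one}.\tag{5.1.2}$$

REMARK 5.2. For $p=2$, $r=s+1$ the bound in (5.1.1) is $s/(s+1)$. Remark 3.5 gives the following cases, in each of which part (i) of $A(p,r)$ is assumed. That part is automatic for a continuous function with a unique minimum on a compact semialgebraic $S$.

(a) If $f$ is a finite composition of $C^{s+1}$ maps, $s\geq2$, and locally Lipschitz semialgebraic maps, and has quadratic growth at $\theta$, then (5.1.2) holds for every $\beta<s/(s+1)$.

(b) If $f$ is a finite composition of $C^\infty$ maps and continuous semialgebraic maps, and grows at least as some power of $\|x-\theta\|$, then (5.1.2) holds for every $\beta<1$.

(c) If the smooth maps in (b) are analytic, the growth assumption can be omitted.

PROOF OF THEOREM 5.1. Choose an irrational $\rho$ with $p<\rho<r$ and $\beta<1-1/\kappa$, where $\kappa=\rho/(p-1)$. This choice enters the proof only, not the procedure.

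On the event of Lemma 4.5, apply Lemma 3.2 with $B=B_0$, $h=1/(2l)$ and $L=8\cdot4^\rho$. For large $l$ we have $2/l\leq h'$ and $1/N\leq h^{p-1}/K$. Hence (3.3.1) holds with $q$, $K$ and $P_j$ independent of $l$. By Lemma 3.3, (3.3.2) holds with overwhelming probability.

The exceptional probabilities are summable, so with probability one (3.3.2) holds for all large $l$. Since always $\|T_l-\theta\|=O(l)$, we also have
$$E\|T_l-\theta\|^2=O(l^44^{-l(1-1/\kappa)}).\tag{5.1.3}$$
Stage $l$ uses at most $4^le^{O(\sqrt l)}$ observations. If it is the last completed stage at time $n$, then $n$ is less than the total length of the first $l+1$ stages. Thus $4^{-l}\leq n^{-1+o(1)}$, while $l=O(\log n)$. Since $\beta<1-1/\kappa$, both assertions follow.

THEOREM 5.3. *Let $S$ be compact and convex. At stage $l$ obtain $M_j(t)$, $t\in\mathcal T$, by applying the rule of Lemma 4.1 to $f(x)+tx^{(j)}$, and form $T_l$ as in Section 3. Let $f$ be continuous and convex, with $\theta$ as its only point of minimum, and let the errors satisfy (2.1). If the functions $m_j(t)=\min_S\{f(x)+tx^{(j)}\}$ satisfy (3.1.1) for some $\kappa>1$ and $(\kappa,q)$-admissible polynomials, then*
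$$E\|X_n-\theta\|^2=O(n^{-(1-1/\kappa)}\log^{k+8}n).\tag{5.3.1}$$
*The implied constant depends only on $S$, $\sigma$, a bound on the oscillation of $f$, and the numbers $\kappa,q,K,t_0$ in (3.1.1).*

*In particular, (5.3.1) holds with $\kappa=r/(p-1)$ if $f$ satisfies $A(p,r)$. It holds with every $\kappa>1$ if the graph of $f$ is subanalytic.*

PROOF. The functions $f(x)+tx^{(j)}$, $0\leq t\leq1$, have uniformly bounded oscillations. By (2.4) and Lemma 4.1, with overwhelming probability all $M_j(t)$ are within a constant multiple of $\eta$ of $m_j(t)$. Together with (3.1.1) this gives (3.3.1), and (5.1.3) follows as before.

Stage $l$ uses $k(2l+1)(4l)^kl^34^l=O(l^{k+4}4^l)$ observations. For the last completed stage we therefore have $l=O(\log n)$ and $4^{-l}=O(n^{-1}\log^{k+4}n)$. This proves (5.3.1), and only the stated quantities have entered the constants.

If the graph of $f$ is subanalytic, (3.1.1) is given by Lemma 3.1. Under $A(p,r)$, apply Lemma 3.2 with $F=f$, $\eta=0$, $\rho=r$, $h=h'$ and $B=C(h')$. For small $t$ the minimum defining $m_j(t)$ is attained in $C(h')$, so (3.2.2) becomes (3.1.1).

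REMARK 5.4. The subanalytic case is not contained in Theorem 5.1. Let $S$ be the unit ball, $k\geq2$, and
$$f(x)=\|x\|^2\{b+\exp(x^{(1)}/\|x\|)\},\qquad f(0)=0.$$
This function is subanalytic, and it is convex for large $b$. It satisfies no condition $A(p,r)$, for otherwise $\lim_{t\downarrow0}t^{-2}g(tu)=b+\exp(u^{(1)})$ would be semialgebraic on the unit sphere.

Since Theorem 5.1 concerns each function separately, the known minimax bounds do not by themselves show that its exponent is best possible. The usual two-point argument and Baire's theorem settle this for $p=2$.

THEOREM 5.5. *Let $S=R^k$, let the errors be independent standard normal, let $s$ be a positive integer and let $\beta>s/(s+1)$. To every procedure there is a strongly convex $f$, with Lipschitz partial derivatives of orders $1,\cdots,s$, such that*
$$\limsup n^\beta E\|X_n-\theta\|^2=+\infty.\tag{5.5.1}$$

PROOF. Put $b=1/(2k)$. Let $\mathcal C$ be the set of functions $\varphi$ whose partial derivatives of orders $0,\cdots,s$ are bounded by $b$ and are Lipschitz with constant $b$. This set is convex, and it is complete in the supremum norm by the Arzelà-Ascoli theorem. For $\varphi\in\mathcal C$ the function $f(x)=\frac12\|x\|^2+\varphi(x)$ is strongly convex with constant $\frac12$, and its gradient has Lipschitz constant at most $\frac32$. Its point of minimum depends continuously on $\varphi$.

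For any procedure, the Kullback-Leibler divergence between the laws of the first $n$ steps under $\varphi$ and $\varphi'$ is at most $\frac12n\|\varphi-\varphi'\|_{R^k}^2$. Hence
$$R_n(\varphi)=E\min\{1,\|X_n-\theta\|^2\}$$
is continuous on $\mathcal C$. Suppose (5.5.1) fails for every $\varphi\in\mathcal C$. By Baire's theorem there is an $M$ such that $R_n\leq Mn^{-\beta}$ for all $n$ on a neighborhood in $\mathcal C$ of some $\varphi_0$.

For a small fixed $\lambda\in(0,1)$ and every $0<h\leq1$, this neighborhood contains both
$$\varphi_1=(1-\lambda)\varphi_0,\qquad\varphi_2(x)=\varphi_1(x)+\lambda bh^{s+1}\sin\{(x^{(1)}-\theta_1^{(1)})/h\}.$$
Here $\theta_i$ denotes the point of minimum corresponding to $\varphi_i$. The gradient of $\frac12\|x\|^2+\varphi_2(x)$ at $\theta_1$ has norm $\lambda bh^s$. Therefore $\|\theta_1-\theta_2\|\geq2\Delta$, where $\Delta=\lambda bh^s/3$.

Take $h=n^{-1/(2s+2)}$. The divergence is then at most $\frac12$, and by Pinsker's inequality so is the total variation distance. The two events $\|X_n-\theta_i\|<\Delta$ are disjoint, so
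$$R_n(\varphi_1)+R_n(\varphi_2)\geq\tfrac12\Delta^2=\tfrac1{18}\lambda^2b^2n^{-s/(s+1)}.$$
For large $n$ this exceeds $2Mn^{-\beta}$, a contradiction.

REMARK 5.6. For $s\geq2$ the functions in Theorem 5.5 satisfy $A(2,s+1)$. Thus smooth functions and the much larger class $A(2,s+1)$ have the same optimal exponent. The case $s=1$ shows that some condition like the second one in (2.2) is needed: strong convexity and a Lipschitz gradient alone permit no exponent above $\frac12$.

The dependence of the constants on $f$ cannot be removed either. Let $k=1$ and
$$f_h(x)=\max\{x^2,\ \tfrac12(x-h)^2+h^2\},\qquad0\leq h\leq1.$$
The minimum of $f_h$ is at $h$, while $0\leq f_h-f_0\leq2h^2$. With $h=(4n)^{-1/4}$, the two-point argument just used shows that every procedure has a greatest mean square error over this family of order at least $n^{-1/2}$.

REMARK 5.7. Only observations have been counted. The procedure of Theorem 5.3 is elementary, but that of Theorem 5.1 runs through all semialgebraic families and is not proposed for computation. We have not determined how far the factor $n^\epsilon$ implicit in (5.1.1) can be reduced. Nor do we know whether the subanalytic part of Theorem 5.3 remains true, for some procedure, without convexity.
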